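# Learning Oblique Decision Trees of Bounded Size in Polynomial Time via Feature Concatenation

Claude

*Autonomous unpublished manuscript*

## Abstract

An Oblique Decision Tree (ODT) splits along linear combinations of the features. The general guarantees for such trees assume that nearly optimal splits can be found, and efficient algorithms with comparable accuracy have relied on Gaussian or log-concave features. We consider any design that has a bounded density with respect to the uniform distribution on $\{0,1\}^d$, on $[0,1]^d$, or on a grid. For every fixed tree size and every fixed $\delta>0$, we give an algorithm whose error is at most $(1+\delta)\,\mathrm{opt}+\varepsilon$, where $\mathrm{opt}$ is the error of the best ODT of that size. The labels are arbitrary, and the running time is polynomial in $d$, $1/\varepsilon$ and the density bound. The guarantee holds for classification and for least-squares regression with linear leaves. In particular, any function of a constant number of halfspaces can be learned in polynomial time from uniform random examples on the Boolean cube. The algorithm appends logarithmically many learned projections to the features and searches for splits in their span.

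## 1 Introduction

Decision trees underlie the most widely used methods for tabular data, whose features are often binary or otherwise discrete. Oblique splits (Breiman et al., 1984) let a small tree describe boundaries that would require a very large axis-parallel tree. Cattaneo et al. (2024) turn this advantage into an oracle inequality, provided that every split is nearly optimal. Finding the optimal split is NP-hard.

Lyu et al. (2025) address this problem of **learning efficiency** with FC-ODT, which computes each direction by ridge regression and passes the projection to the child nodes. They state an excess risk term of order $1/K^2$ at depth $K$. Their argument inherits the near-optimality requirement and does not verify it for the ridge direction. That direction vanishes in the population already for the parity of two bits. We do not use their bound.

The underlying question thus remains: *can a polynomial-time algorithm compete with the best small oblique tree on $[0,1]^d$?* To our knowledge, it has been open even for a tree with two splits, noiseless labels and uniform binary features. This case contains the problem of learning an intersection of two halfspaces on the Boolean cube in time $\mathrm{poly}(d,1/\varepsilon)$. The classical bound is $d^{O(1/\varepsilon^2)}$ (Klivans et al., 2004).

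In this work, we answer the question positively. Appending linear projections cannot enlarge the class of oblique trees, but it can shrink the search space. We show that $O(\log(d/\varepsilon))$ suitable projections suffice, and exhaustive search in that dimension takes polynomial time. The contributions are as follows:

- We give a polynomial-time approximation scheme for ODTs of bounded size, under arbitrary label noise and any design of bounded density. The features need not be independent, and the density need not be smooth or bounded below.
- We obtain polynomial-time learning of every function of $O(1)$ halfspaces on the Boolean cube. For one halfspace with noisy labels, the error improves from $\widetilde O(\mathrm{opt})+\varepsilon$ to $(1+\delta)\,\mathrm{opt}+\varepsilon$.
- We prove the same guarantee for regression. It covers every function that FC-ODT can output at a fixed depth, and every ReLU network of fixed size.

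**Organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 describes the algorithm. Section 5 states the main theorems, Section 6 proves them, and Section 7 concludes.

## 2 Related Work

### 2.1 Oblique Decision Tree

A tree with $k$ splits is a Boolean function of $k$ halfspaces. On the uniform Boolean cube, such functions can be learned in time $d^{O(k^2/\varepsilon^2)}$ (Klivans et al., 2004), and polynomial regression also tolerates label noise (Kalai et al., 2008). Gopalan et al. (2012) reach polynomial time for fixed $k$, but they need membership queries. Without distributional assumptions, Alman et al. (2026) obtain time $2^{\sqrt d\,\mathrm{polylog}\,d}$. A recent preprint (arXiv:2612.31815) attains error $\widetilde O(\mathrm{opt})+\varepsilon$ for one halfspace on the cube, and asks for extensions to models with several indices.

More is known for continuous designs. Daniely (2015) gives an approximation scheme for one halfspace on the sphere. Under log-concavity, Vempala (2010) learns intersections of halfspaces, and Diakonikolas, Kane and Ma (2026) robustly learn functions of halfspaces. The guarantee closest to ours is due to Diakonikolas, Iakovidis, Kane and Ma (2026). They obtain $(1+\delta)\,\mathrm{opt}+\varepsilon$ for designs dominated by a Gaussian, in time quasi-polynomial in the density bound and $1/\varepsilon$.

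### 2.2 Feature Concatenation

Passing constructed features down a tree goes back to Gama and Brazdil (2000). Zhou and Feng (2017) use concatenation between forests, and Lyu et al. (2025) use it within an ODT. Our way of enlarging a subspace by conditional moments follows Diakonikolas, Iakovidis, Kane and Zarifis (2025), who treat Gaussian features.

Several other tools have known origins. The dimension bound in Lemma 1 is a relative of the lemma of Chang (2002). The volume-doubling exchange in Lemma 2 is that of barycentric spanners (Awerbuch and Kleinberg, 2008). Lemma 4 uses Maurey's sampling argument (Pisier, 1981). The final reductions are forms of smooth boosting (Servedio, 2003) and probing (Langford and Zadrozny, 2005).

## 3 Preliminary

### 3.1 Setting

We observe independent copies of $(x,y)$ with $x\in[0,1]^d$. Except in Theorem 2, $y\in\{\pm1\}$. We write $\nu\le\Lambda\mu$ if $\nu(B)\le\Lambda\mu(B)$ for every event $B$.

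**Assumption 1 (Bounded density).** The law of $x$ is at most $\Lambda\mu$, where $\mu$ is a known product distribution of one of two kinds:

1. Its coordinates are multiples of $2^{-p}$ and have variance at least $v>0$.
2. It is uniform on $[0,1]^d$.

Case 2 reduces to case 1 by rounding (Section 6.6), so we work in case 1. We standardize the coordinates to have mean zero and variance one under $\mu$. Then $|x_i|\le b:=v^{-1/2}$, and Hoeffding's lemma gives $\mathbb E_\mu e^{\theta\cdot x}\le e^{b^2|\theta|^2/2}$.

### 3.2 Trees

Let $\mathcal G_k$ be the class of classifiers
$$g(x)=G(\operatorname{sign}\ell_1(x),\dots,\operatorname{sign}\ell_k(x)),\qquad \ell_j(x)=w_j\cdot x-\theta_j,$$
where $G$ is any Boolean function. It contains every ODT with $k$ splits, and each of its members is an ODT of depth at most $k$. Put $\mathrm{err}(g)=\mathbb P(g(x)\ne y)$ and $\mathrm{opt}=\inf_{g\in\mathcal G_k}\mathrm{err}(g)$.

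By Cramer's rule, the halfspaces can be represented so that, on the support of $\mu$,
$$|\ell_j(x)|\ge |w_j|/W>0,\qquad \log W=\mathrm{poly}(d,p). \tag{1}$$

### 3.3 Conventions

Fix $\eta\in(0,1)$ and put $\alpha=\eta/(3k+2^{k+1})$. Let $R\ge1$ be a parameter with $d,p\le e^R$. Constants depend only on $k,b,\eta$, and on the parameter $A$ where it appears. A procedure is *efficient* if it uses $e^{O(R)}$ samples and arithmetic operations.

We condition only on explicit events of probability at least $e^{-O(R)}$. Hence we can sample by rejection, and efficiently estimate moments of constant order to accuracy $e^{-CR}$ for any constant $C$. Each estimate uses fresh samples. A test for "probability at least $q$" accepts all such events and rejects those of probability below $q/2$.

Repetition makes the failure probability of each estimate, and of each randomized list, doubly exponentially small in $R$. We therefore assume that none fails, which holds with probability at least $1-e^{-R}$.

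**Nets.** Let $E$ be a subspace of dimension $O(R)$ and $\nu$ a distribution. For any constant $\gamma>0$, we can efficiently list halfspaces such that every halfspace with normal in $E$ differs from a listed one on $\nu$-mass at most $\gamma$. To do so, draw $O(R)$ points and try to realize each of their labelings by linear programming. The VC theorem gives the claim. We call this list a *net of $E$*. Its precision is always a sufficiently small constant.

## 4 The Proposed Approach

The algorithm first partitions the data into nodes with light tails. In each node it concatenates new projections and then searches for splits in their span. The integer $m=m(k,\alpha)$ below is fixed in Section 6.2.

**Definition 1 (Regular distribution).** For $A\ge1$, a distribution $\nu$ is *$A$-regular with center $c$* if $\nu\le e^{AR}\mu$ and $\mathbb E_\nu(u\cdot x)^{2m}\le A$ for all unit vectors $u\perp c$.

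Conditioning on an event of probability $q$, which may involve the label, gives an $(A/q)$-regular distribution with the same center.

### 4.1 Feature Concatenation

We append two kinds of projections. The first detects directions that do not look Gaussian. For unit vectors $r_1,\dots,r_j$ and $N\sim\mathcal N(0,I_d)$, let
$$\Delta_\nu(r_1,\dots,r_j)=\sup_{I_1,\dots,I_j}\big|\nu(r_i\cdot x\in I_i\ \forall i)-\mathbb P(r_i\cdot N\in I_i\ \forall i)\big|,$$
where the supremum is over intervals.

**Lemma 1 (Informative projections).** *There is a constant $\beta\in(0,1)$ with the following property. For an $A$-regular $\nu$, one can efficiently compute a list $\mathcal U(\nu)$ of unit vectors. Whenever $r_1,\dots,r_j\perp c$ are unit vectors with $j\le k$ and $\Delta_\nu(r_1,\dots,r_j)>\alpha$, some $u\in\mathcal U(\nu)$ and some $i$ satisfy $|u\cdot r_i|\ge\beta$.*

Lemma 1 reduces the distance from an unknown normal vector to the current subspace by a constant factor. We can afford only constantly many such steps, whereas a discrete design may concentrate near a hyperplane at very many scales. The second kind of projection handles all these scales at once.

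**Lemma 2 (Thin projections).** *There are constants $\tau>0$ and $\eta_0=\eta_0(b)\in(0,1/20]$ with the following property. Let $\nu$ be $A$-regular and $\log W'\le e^{O(R)}$. One can efficiently compute a subspace $F(\nu)$ of dimension $O(R)$ such that*
$$\nu\big(|\ell|\le\tau\operatorname{dist}(w,F(\nu))\big)\le1-\eta_0$$
*for every $\ell(x)=w\cdot x-\theta$ with $\operatorname{dist}(w,F(\nu))\ge|w|/W'>0$.*

> **Algorithm 1: Feature concatenation.**
> **Input:** a node with regular design $\nu$, and a subspace $E\ni c$.
> 1. Compute a net of $E$.
> 2. List the events $\{x\in Q,\ y=\sigma\}$ of probability at least a constant $q_0$, where $Q$ is an intersection of at most $2k$ net halfspaces and $\sigma=\pm1$.
> 3. List the intersections $B$ of two net halfspaces with $\nu(B)\ge q_0$.
> 4. For each event in step 2, with conditional design $\nu'$, each $u\in\mathcal U(\nu')$ and each $B$, output $E+\operatorname{span}(u)+F(\nu(\cdot\mid B))$.

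### 4.2 Finding Oblique Splits

> **Algorithm 2: Finding the splits in a regular node.**
> 1. Start from $E=\operatorname{span}(c)$. Apply Algorithm 1 recursively to all its outputs, for a constant number of rounds.
> 2. For every subspace encountered, list all Boolean functions of a constant number of halfspaces from its net.
> 3. Return the listed classifier with the smallest error on a fresh sample.

**Lemma 3 (Learning in a regular node).** *If the design is $A$-regular, then Algorithm 2, with suitable constants, is efficient and returns an ODT $h$ of constant size with $\mathrm{err}(h)\le\mathrm{opt}+6\eta$.*

### 4.3 Tree Construction

Every node $t$ carries a vector $\theta_t$, which accumulates the projections of its ancestors, and a center $c_t=2b^2\theta_t$. The root has $\theta=0$. Write $\nu_t=\nu(\cdot\mid t)$.

> **Algorithm 3: Tree construction.** Process every node with $\nu(t)\ge e^{-R/\eta}$ as follows.
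> 1. Compute the list of unit directions described in Section 6.5.
> 2. For each listed $\pm u$ and each integer $L$ with $2b^2+4\le L\le O(R)$, test whether $\nu_t(u\cdot(x-c_t)\ge L)\ge2e^{-L/4}$.
> 3. If a test accepts, split $t$ by that halfspace. The *far child*, which lies in the halfspace, receives $\theta_t+u$. The other child keeps $\theta_t$.
> 4. If no test accepts, attach the output of Algorithm 2 to $t$.
>
> Unprocessed nodes receive an arbitrary label.

**Lemma 4 (Regular partition).** *If $\nu\le e^R\mu$, steps 1–3 are efficient. Every node that reaches step 4 is $O(1)$-regular with center $c_t$. The unprocessed nodes have total mass at most $\eta$.*

## 5 Theoretical Analysis

Boosting the trees of Algorithm 3 gives the main result.

**Theorem 1 (Classification).** *Fix $k$, $v$ and $\delta\in(0,1)$. Under Assumption 1, and for any distribution of the labels, there is an algorithm with sample size and running time $\mathrm{poly}(d,p,\Lambda,1/\varepsilon,1/\zeta)$ that, with probability at least $1-\zeta$, outputs a weighted vote $h$ of oblique trees with*
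$$\mathrm{err}(h)\le(1+\delta)\,\mathrm{opt}+\varepsilon .$$

For regression, let $\mathcal T_s$ be the class of ODTs with at most $s$ leaves and an affine function in each leaf. The output of FC-ODT at depth $K$ lies in $\mathcal T_{2^K}$. So does every ReLU network with $K$ units, whatever its depth and weights.

**Theorem 2 (Regression).** *Fix $s$, $v$ and $\delta\in(0,1)$, and let $y\in[0,1]$. Under Assumption 1, there is an algorithm with the same form of complexity that, with probability at least $1-\zeta$, outputs $h$ with*
$$\mathbb E(y-h(x))^2\le(1+\delta)\inf_{g\in\mathcal T_s}\mathbb E(y-g(x))^2+\varepsilon .$$

**Remark 1.** Taking $\Lambda=1$ and $\mathrm{opt}=0$ in Theorem 1 shows that functions of $k$ halfspaces with arbitrary weights are learnable on the uniform Boolean cube in time $(d/\varepsilon)^{O_k(1)}$. Dependence of the exponent on $k$ is to be expected, since the problem with label noise contains the learning of noisy parities on $k$ bits.

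**Remark 2.** With $f(x)=\mathbb E[y\mid x]$ and $\sigma^2=\mathbb E(y-f(x))^2$, Theorem 2 is the oracle inequality
$$\|h-f\|_2^2\le(1+\delta)\inf_{g\in\mathcal T_s}\|g-f\|_2^2+\delta\sigma^2+\varepsilon .$$
It needs no assumption on the quality of a split search. The exponent of the running time grows as $\delta$ decreases, so we do not claim a polynomial rate for the term $\delta\sigma^2$.

## 6 Proofs

### 6.1 A Symmetry Inequality

Let $\nu\le e^{R'}\mu$, and draw $X\sim\nu$ and $X'\sim\mu$ independently. Put $D=X-X'$, $S=X+X'$ and $Z=\mathbb E[D\mid S]$. We claim that, for $z\ge0$,
$$\mathbb P\big(|Z|^2>8b^2(R'+z)\big)\le e^{-z},\qquad\text{and hence}\qquad \mathbb E|Z|^2\le8b^2(R'+1). \tag{2}$$

Under $\mu\otimes\mu$ and given $S$, the coordinates of $D$ are independent, symmetric and bounded by $2b$. So the conditional mean of $e^{\theta\cdot D}$ under that law is at most $e^{2b^2|\theta|^2}$.

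Let $q$ be the density of the law of $S$ under $\nu\otimes\mu$ with respect to its law under $\mu\otimes\mu$. The ratio of the two conditional laws given $S$ is at most $e^{R'}/q(S)$. Jensen's inequality gives
$$\theta\cdot Z\le R'+\log(1/q(S))+2b^2|\theta|^2 .$$
Taking $\theta=Z/(4b^2)$ yields $|Z|^2\le8b^2(R'+\log(1/q(S)))$. Finally, $\mathbb P(q(S)<e^{-z})\le e^{-z}$, which proves (2).

### 6.2 Proof of Lemma 1

**Reduction to moments.** There are $m$ and $\kappa>0$, depending only on $k$ and $\alpha$, such that $\Delta_\nu(r_1,\dots,r_j)>\alpha$ implies
$$|\mathbb E_\nu(r\cdot x)^n-\mathbb E(r\cdot N)^n|\ge\kappa \tag{3}$$
for some $n\le m$ and some $r=\sum_i\xi_ir_i$ with $\sum_i|\xi_i|\le1$.

Otherwise, take counterexamples with $m\to\infty$ and $\kappa\to0$, and pass to a subsequence along which $j$ is fixed and the Gram matrices converge. By the method of moments and the Cramér–Wold theorem, both $j$-dimensional laws converge weakly to the same Gaussian. Its marginals are continuous, so convergence is uniform over rectangles. This is a contradiction.

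Fix $r$ as in (3). Then $|r|\le1$ and $r\perp c$. It suffices to list a $u$ with $|u\cdot r|\ge\beta$, since $|u\cdot r|\le\max_i|u\cdot r_i|$.

We put all coordinate vectors in the list, so we may assume that $\|r\|_\infty$ is below a small constant. Under $\mu$, the cumulants of $r\cdot x$ of orders $3,\dots,m$ are $O(\|r\|_\infty)$. Thus some moment of $r\cdot x$ of order at most $m$ differs by at least $\kappa/2$ between $\nu$ and $\mu$.

Let $M_\nu$ and $M_\mu$ be the two moment generating functions of $r\cdot x$. Then
$$(M_\nu/M_\mu)'(z)=\mathbb E\big[(r\cdot D)e^{z\,r\cdot S}\big]\big/M_\mu(z)^2 .$$
The Taylor coefficients of $M_\mu$ and $M_\mu^{-2}$ up to order $m$ are $O(1)$. Integrating, multiplying by $M_\mu$ and comparing coefficients gives an $i<m$ and a constant $\kappa_1>0$ with
$$\big|\mathbb E[(r\cdot D)(r\cdot S)^i]\big|\ge\kappa_1 . \tag{4}$$

**A ridge regression.** Let $\Pi$ be the projection onto $c^\perp$, and let $\Phi=(1,S,\dots,S^{\otimes(m-1)})$. Define
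$$J=\mathbb E[\Pi D\,\Phi^\top]\,\big(\mathbb E[\Phi\Phi^\top]+I\big)^{-1}\,\mathbb E[\Phi\,(\Pi D)^\top].$$
This matrix is dominated by the second moment matrix of the least-squares fit of $\Pi D$ on $\Phi$. Therefore
$$J\preceq\mathbb E[\Pi ZZ^\top\Pi]\preceq\mathbb E[\Pi DD^\top\Pi].$$
By (2), $\operatorname{tr}J=O(R)$. By regularity, $\|J\|=O(1)$.

The polynomial $(r\cdot S)^i$ equals $a\cdot\Phi$ for some $|a|\le1$, and has second moment $O(1)$. So (4) and Cauchy–Schwarz give $r^\top Jr\ge\kappa_2$ for a constant $\kappa_2>0$.

Estimate $J$ by a symmetric $\widehat J$ within $\kappa_2/8$ in operator norm. Let $V$ be spanned by the eigenvectors of $\widehat J$ with eigenvalue at least $\kappa_2/2$. The trace bound gives $\dim V=O(R)$. Moreover,
$$7\kappa_2/8\le r^\top\widehat Jr\le\kappa_2/2+\|\widehat J\|\,|P_Vr|^2,$$
so $|P_Vr|$ is at least a constant. Adding a $1/2$-net of the unit sphere of $V$, of size $e^{O(R)}$, completes the list. ∎

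### 6.3 Proof of Lemma 2

Call an affine function $\ell$ *thin* if $\nu(|\ell|\le1)\ge1-4\eta_0$.

**Step 1: thin functions are nearly dependent.** We claim that, for some $M=O(R)$, among any $M+1$ thin functions one has its normal vector within distance $4$ of the span of the other normals.

We use the following consequence of the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Corollary 2.4). There is $c_b>0$ such that, for every orthogonal projection $P$ of rank $n$ and every vector $z$,
$$\mu\big(|Px-z|<\sqrt n/2\big)\le2e^{-c_bn}. \tag{5}$$

Suppose that all the distances exceed $4$. Take an index set $I$ with $|I|\ge(M+1)/2$, and form the matrix with rows $w_i$, $i\in I$. The diagonal entries of its inverse Gram matrix are the inverse squared distances of each row from the span of the others. Its singular values therefore satisfy $\sum_l\sigma_l^{-2}<|I|/16$, so $n>|I|/2$ of them exceed $\sqrt8$.

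Let $P$ project onto the corresponding right singular space. If $|\ell_i(x)|\le1$ for all $i\in I$, then $Px$ lies in a fixed ball of radius $\sqrt{|I|/8}<\sqrt n/2$. By (5), this event has $\mu$-probability at most $2e^{-c_b(M+1)/4}$.

By Markov's inequality, with $\nu$-probability at least $1/2$, at most $8\eta_0(M+1)$ of the inequalities $|\ell_i|\le1$ fail. Let $H_2$ denote the binary entropy in nats. A union bound over $I$ gives
$$\tfrac12\le e^{AR}\,e^{(M+1)H_2(8\eta_0)}\cdot2e^{-c_b(M+1)/4}.$$
Choose $\eta_0\le1/20$ with $H_2(8\eta_0)\le c_b/8$. The inequality then fails when $M$ is a large constant times $R$. This proves the claim.

**Step 2: exchanging projections.** If $d\le M$, return $\mathbb R^d$. Otherwise, maintain $M$ thin functions with independent normals, starting from $x_1/b,\dots,x_M/b$. Put $F=\operatorname{span}(c,w_1,\dots,w_M)$.

Using Step 3, search for a thin function whose normal $w'$ satisfies
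$$\operatorname{dist}(w',F)\ge8,\qquad |w'|\le16\sqrt d\,W'. \tag{6}$$
If one is found, insert it and delete the function supplied by Step 1. If none is found, return $F$.

Insertion multiplies the volume spanned by the normals by at least $8$, and deletion divides it by at most $4$. The volume starts at $b^{-M}$ and never exceeds $(16\sqrt d\,W')^M$. So there are only $e^{O(R)}$ exchanges.

**Step 3: the search.** It remains to give an efficient search that succeeds whenever some $\ell=w\cdot x-\theta$ violates the conclusion of the lemma for the current $F$.

By regularity, there is a constant $\vartheta\le1$ such that $\nu(|r\cdot x|>1/2)\le\eta_0$ for all $r\perp c$ with $|r|\le\vartheta$. Set $\tau=\vartheta/320$. Scale the violating function so that $\operatorname{dist}(w,F)=16$. Then
$$|w|\le16W',\qquad \nu(|\ell|\le\vartheta/20)>1-\eta_0 .$$

Let $F'\supset F$ have dimension $O(R)$, and suppose that $\rho=\operatorname{dist}(w,F')>\vartheta$. Write $\ell/\rho=s+r\cdot x$, where $s$ has its normal in $F'$ and $r\perp F'$ is a unit vector. With probability at least $0.9$, we have both $|\ell/\rho|\le1/20$ and $|s|\le O(1)$.

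Divide this range of $s$ into intervals of length $1/10$. By averaging, one of the resulting slabs has at least constant probability, and conditionally on it $|\ell/\rho|\le1/20$ with probability at least $2/3$. Replace the slab by its approximation from a net of $F'$. Conditionally on the new set, $r\cdot x$ lies in an interval of length $1/5$ with probability at least $1/2$. The Gaussian probability of that interval is below $0.1$.

Lemma 1 now lists a $u$ with $|u\cdot r|\ge\beta$, for a constant $\beta$ independent of $F'$. Adding $u$ to $F'$ multiplies $\rho$ by at most $\sqrt{1-\beta^2}$. We enumerate all choices for a constant number of rounds. This gives $e^{O(R)}$ subspaces, one of which satisfies
$$\operatorname{dist}(w,F')\le\vartheta,\qquad \dim F'\le\dim F+O(1).$$

For this $F'$, the function $\ell'=P_{F'}w\cdot x-\theta$ has $\nu(|\ell'|\le1)\ge1-2\eta_0$. Its normal is at distance at least $15$ from $F$.

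To find such a function, draw $O(R)$ points whose empirical measure is within $\eta_0/2$ of $\nu$ on all slabs with normal in $F'$. For each subset of the points, and each $e$ in a $1/4$-net of the unit sphere of $F'\cap F^\perp$, solve the following linear constraints in $w'\in F'$ and $\theta'$:

- $|w'\cdot x-\theta'|\le1$ at the points of the subset;
- $e\cdot w'\ge8$;
- the coordinates of $w'$ in an orthonormal basis of $F'$ lie in $[-16W',16W']$.

For the subset on which $|\ell'|\le1$ and a suitable $e$, the system is feasible. Every solution then satisfies (6), and its slab has probability at least $1-3\eta_0$. A fresh sample lets us accept such a solution and reject all functions that are not thin. ∎

### 6.4 Proof of Lemma 3

Fix an optimal $g\in\mathcal G_k$, represented as in (1). Put $\gamma=\eta_0\eta/(10k)$. By regularity, there is a constant $K_0$ with
$$\nu(|r\cdot x|>K_0)\le\gamma\quad\text{for all unit }r\perp c. \tag{7}$$
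We use Lemma 2 with $W'=(2K_0+b\sqrt d)W$.

For a subspace $E\ni c$, write
$$\ell_j=s_j+\rho_j\,r_j\cdot x,\qquad \rho_j=\operatorname{dist}(w_j,E),$$
where $s_j$ has its normal in $E$ and $r_j\perp E$ is a unit vector. If $\rho_j=0$, take $r_j=0$.

Let $B_j=\{|s_j|\le2K_0\rho_j\}$, and call $j$ *open* if $\nu(B_j)>\eta/k$. If $\rho_j<|w_j|/W'$, then (1) and $|r_j\cdot x|\le b\sqrt d$ show that $\nu(B_j)=0$. Hence
$$j\text{ is open}\ \Longrightarrow\ \rho_j\ge|w_j|/W'. \tag{8}$$

Divide the range of each $s_j$ into the two rays outside $[-2K_0\rho_j,2K_0\rho_j]$ and $O(1)$ intervals of length at most $\alpha\rho_j$ inside it. Together these divisions partition the space into at most $N_0=O(1)$ *boxes*. For a box $Q$, let $J(Q)=\{j:Q\subset B_j\}$.

Call the event $\{x\in Q,\ y=\sigma\}$ *relevant* if its probability is at least $\eta/(2N_0)$ and every $j\in J(Q)$ is open. The other events have total probability at most $2\eta$.

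Call $E$ *final* if $\Delta_{\nu'}((r_j)_{j\in J(Q)})\le2\alpha$ for the conditional design $\nu'$ of every relevant event.

**A final subspace gives a good classifier.** On a box $Q$, define $g_Q$ by changing the arguments of $G$ as follows. For $j\notin J(Q)$, use $\operatorname{sign}s_j$, which is constant on $Q$. For $j\in J(Q)$, use $\operatorname{sign}(a_j+\rho_jr_j\cdot x)$, where $a_j$ is an endpoint of the interval of $s_j$.

By (7), the first change matters on total probability at most $k\gamma\le\eta$. The second matters only if some $r_j\cdot x$ falls in a fixed interval of length $2\alpha$. On a relevant event, this has conditional probability at most $3k\alpha$.

The set $\{g_Q=1\}$ is a disjoint union of at most $2^k$ rectangles in the variables $r_j\cdot x$. On a relevant event, its conditional probability is therefore within $2^{k+1}\alpha$ of a Gaussian probability $p_Q$, which does not depend on the label. By the choice of $\alpha$,
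$$\mathrm{err}(g)\ge\sum_Q\big[p_Q\,\mathbb P(Q,\,y=-1)+(1-p_Q)\,\mathbb P(Q,\,y=1)\big]-4\eta\ \ge\ \sum_Q\min_\sigma\mathbb P(Q,\,y=\sigma)-4\eta .$$

The last sum is the error of the best labeling of the boxes. That labeling is a function of $O(1)$ halfspaces with normals in $E$. Passing to the net costs at most $\eta$, and selection on a fresh sample costs at most another $\eta$.

**A final subspace is reached in constantly many rounds.** Suppose that $E$ is not final. Take a relevant event that witnesses this, and replace its box by a net approximation. For a fine enough net, the conditional design changes by at most $\alpha$ in total variation. Lemma 1 then lists a $u$ with $|u\cdot r_j|\ge\beta$ for some open $j$. We say that $j$ is *selected*.

Choose an intersection $B$ of two net halfspaces with $\nu(B\triangle B_j)\le\gamma$, so that $\nu(B)\ge\eta/(2k)$. For a small enough constant $q_0$, Algorithm 1 outputs
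$$E'=E+\operatorname{span}(u)+F(\nu(\cdot\mid B)).$$
We continue from $E'$. The constants $\beta$ and $\tau$ depend on $A/q_0$, and not on the round.

Let $\rho$ and $\rho'$ be the values of $\rho_j$ before and after this round. Then
$$\rho'\le\sqrt{1-\beta^2}\,\rho,\qquad \rho'\le\operatorname{dist}\big(w_j,F(\nu(\cdot\mid B))\big).$$
If $j$ is selected again later, then $\rho'\ge|w_j|/W'$ by (8). Lemma 2 applies and gives
$$\nu\big(B\cap\{|\ell_j|>\tau\rho'\}\big)\ge\eta_0\,\nu(B)\ge5\gamma .$$
By (7), $|\ell_j|\le3K_0\rho$ on $B$, except on probability $2\gamma$. Therefore
$$\nu\big(\tau\rho'<|\ell_j|\le3K_0\rho\big)\ge3\gamma . \tag{9}$$

Choose a constant $i_0$ with $3K_0(1-\beta^2)^{i_0/2}\le\tau$. Since $\rho_j$ never increases, the intervals in (9) are disjoint for selections of $j$ that are more than $i_0$ selections apart. So $j$ is selected at most $1+(i_0+1)/(3\gamma)$ times.

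A final subspace thus appears within $O(1)$ rounds. Each round adds $O(R)$ dimensions and has $e^{O(R)}$ choices, so the enumeration is efficient. ∎

### 6.5 Proof of Lemma 4

**Step 1: finding a heavy direction.** Let $X\sim\nu_t\le e^{O(R)}\mu$ and $|c|^2=O(R)$. Put $Y=X-c$, and let the unit vector $u$ attain
$$T=\max_{|u|=1}\|u\cdot Y\|_{2m}.$$
Suppose that $T$ exceeds a large constant. We efficiently list unit vectors, one of which is within $1/2$ of $u$. By the triangle inequality, that vector $u'$ has $\|u'\cdot Y\|_{2m}\ge T/2$.

Optimality gives $\mathbb E[Y(u\cdot Y)^{2m-1}]=T^{2m}u$. Let $X'\sim\mu$ be independent of $X$, and let $\pi$ be the monic polynomial with $\mathbb E\,\pi(z+u\cdot X')=z^{2m-1}$ for all $z$. Its coefficients are $O(1)$. Since $X'$ is centered and isotropic,
$$\big|\mathbb E[X'\,\pi(z+u\cdot X')]\big|\le\operatorname{Var}\big(\pi(z+u\cdot X')\big)^{1/2}=O(1+|z|^{2m-2}).$$
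Use the notation of Section 6.1, and put $\psi=\pi(u\cdot(S-c))/T^{2m-1}$. We obtain
$$\big|T^{-1}\mathbb E[(D-c)\psi]-u\big|=O(T^{-2})\le\tfrac1{20},\qquad \mathbb E|\psi|^{2m/(2m-1)}=O(1). \tag{10}$$

Draw $n=e^{O(R)}$ pairs $(D_i,S_i)$. By convex programming, find vectors $z_i$ with $|z_i|\le C_1\sqrt R$ such that
$$\Big|\frac1n\sum_i(D_i-c-z_i)\,\phi(S_i)\Big|\le e^{-C_2R}$$
for every monomial $\phi$ of degree below $2m$. For any constant $C_2$, this program is feasible with slack once $C_1$ and $n$ are large enough. Indeed, take $z_i=Z(S_i)-c$, replaced by zero when its norm is too large, and apply (2) and Hoeffding's inequality.

The function $\psi$ is a polynomial in $S$ whose coefficients have absolute sum $e^{O(R)}$. For large $C_2$, the vector $(nT)^{-1}\sum_iz_i\psi_i$ is thus within $1/10$ of $u$. The moment bound in (10) also holds empirically.

For the analysis, put $a=\frac1n\sum_i(1+|\psi_i|)=O(1)$. Draw an index $i$ with probability $(1+|\psi_i|)/(na)$, and then a sign $\sigma$ with mean $\psi_i/(1+|\psi_i|)$. The vector $(a/T)\sigma z_i$ has mean $(nT)^{-1}\sum_iz_i\psi_i$ and norm $O(\sqrt R)$. By Chebyshev's inequality, an average of $O(R)$ independent copies is within $1/5$ of $u$ with probability at least $1/2$. Its normalization is then within $2/5$ of $u$.

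The algorithm does not know $\psi$, so it draws indices and signs uniformly. By the empirical moment bound, one draw above has relative entropy $O(1)$ with respect to a uniform draw. The whole sequence therefore has relative entropy $\mathcal K=O(R)$. An event of probability at least $1/2$ under the first law has probability at least $e^{-2(\mathcal K+\log2)}$ under the second. So $e^{O(R)}$ normalized random signed sums of the $z_i$ form the required list.

**Step 2: an invariant.** Let $\Gamma_t$ be the sum of $L-b^2$ over the far steps on the path to $t$. Since
$$(\theta+u)\cdot x-b^2|\theta+u|^2=\theta\cdot x-b^2|\theta|^2+u\cdot(x-2b^2\theta)-b^2,$$
induction gives $\theta_t\cdot x-b^2|\theta_t|^2\ge\Gamma_t\ge0$ on $t$. Chernoff's bound and $\nu\le e^R\mu$ yield
$$\Gamma_t+\tfrac12b^2|\theta_t|^2\le R+\log(1/\nu(t)). \tag{11}$$

Thus $|c_t|^2=O(R)$ in every processed node, and Step 1 applies. Applying (11) to a prospective far child shows that conditional probability at least $e^{-L/4}$ forces $L=O(R)$. So no larger $L$ needs to be tested.

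If no test accepts, every listed direction has exponential tails about $c_t$, and hence a bounded moment of order $2m$. Step 1 then gives $T=O(1)$, so the node is $O(1)$-regular.

Every far child has mass at least $e^{-O(R)}$ and, by (11), has $O(R)$ far steps on its path. Far children with the same number of far steps are disjoint. So the tree has $e^{O(R)}$ nodes.

**Step 3: small nodes.** Let $\mathcal H$ be the entropy of the final partition. A split whose far child has conditional probability $q\ge e^{-L/4}$ has entropy
$$H_2(q)\le q\log(1/q)+q\le q(L/4+1)\le q(L-b^2)/2 .$$
By the chain rule and (11),
$$\mathcal H\le\tfrac12\sum_{\text{leaves }t}\nu(t)\Gamma_t\le\tfrac12(R+\mathcal H).$$
Hence $\mathcal H\le R$. By Markov's inequality, the leaves with $\nu(t)<e^{-R/\eta}$ have total mass at most $\eta$. ∎

### 6.6 Proof of Theorem 1

In case 2 of Assumption 1, round each coordinate down to $p$ bits. The reference measure becomes uniform on a grid, with variances at least $1/16$. Conditioning on all coordinates except one of largest weight shows that rounding changes the value of a halfspace with $\mu$-probability at most $2d\,2^{-p}$. So $p=O(\log(kd\Lambda/\varepsilon))$ increases $\mathrm{opt}$ by a negligible multiple of $\varepsilon$. It suffices to treat case 1.

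By Lemmas 3 and 4, for any labeled distribution whose design is at most $e^R\mu$, Algorithm 3 returns a tree with error within $7\eta$ of the best in $\mathcal G_k$. Set $\eta=\delta/28$, $a=1-\delta/2$ and $\xi=\varepsilon/10$. Define
$$\omega(z)=\min\{1,(a-z)_+/\xi\},\qquad \varphi(z)=\int_z^\infty\omega,\qquad \Psi(H)=\mathbb E\,\varphi(yH(x)).$$
The function $\varphi$ is convex, its derivative is $1/\xi$-Lipschitz, and $(a-z)_+-\xi/2\le\varphi(z)\le(a-z)_+$.

Start from $H=0$. We always have $|H|\le1$. In each round, write $\omega=\omega(yH(x))$ and test whether $\mathbb E\omega\ge2\xi$. If the test rejects, stop. In that case $\Psi(H)\le2\,\mathbb E\omega\le4\xi$.

Otherwise, reweight the examples by $\omega$. The new design is at most $(\Lambda/\xi)\mu$. Run Algorithm 3 with $R=C\log(2dp\Lambda/(\varepsilon\zeta))$. For an optimal $g$, its output $h$ satisfies
$$\mathbb E[\omega\,yh]\ge\mathbb E[\omega\,z^*],\qquad z^*=y\,g(x)-\delta/2 .$$
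We have $\varphi(z^*)=0$ when $g(x)=y$, and $\varphi(z^*)\le2$ otherwise. By convexity,
$$\mathbb E[\omega\,y(h-H)]\ge\mathbb E[\omega\,(z^*-yH)]\ge\Psi(H)-2\,\mathrm{opt}.$$

Replace $H$ by $H^+=(1-\xi^2)H+\xi^2h$. Smoothness gives
$$\Psi(H^+)-2\,\mathrm{opt}\le(1-\xi^2)\big(\Psi(H)-2\,\mathrm{opt}\big)+2\xi^3 .$$
After at most $\lceil\xi^{-3}\rceil$ rounds, we have $\Psi(H)\le2\,\mathrm{opt}+4\xi$.

For a threshold $z$ drawn uniformly from $[-a,a]$, the expected error of $\operatorname{sign}(H-z)$ is at most
$$\frac{\mathbb E(a-yH)_+}{2a}\le\frac{2\,\mathrm{opt}+5\xi}{2a}\le(1+\delta)\,\mathrm{opt}+\frac\varepsilon2 .$$
Choosing the best threshold on a fresh sample costs at most $\varepsilon/2$. The total time is $e^{O(R)}$. For large $C$, the total failure probability is at most $\zeta$. ∎

### 6.7 Proof of Theorem 2

Let $z_i=(i-\frac12)/n$ for $i=1,\dots,n$. For a bit vector $e\in\{0,1\}^n$, define
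$$\mathcal L(y,e)=\frac2n\sum_{i=1}^n|y-z_i|\ \mathbb 1\{e_i\ne\mathbb 1(y>z_i)\}.$$

We need two inequalities. First, suppose that $e_i=\mathbb 1(a>z_i)$ for a real number $a$. The mistakes then occur at consecutive thresholds between $y$ and $a$, and summing their distances from $y$ gives
$$\mathcal L(y,e)\le(y-a)^2+5/n. \tag{12}$$

Second, let $e$ be arbitrary, with mean $\bar e$. Let $j$ be the larger of the numbers of mistakes on the two sides of $y$. Then $|y-\bar e|\le(j+\frac12)/n$ and $\mathcal L(y,e)\ge j(j-1)/n^2$. Hence
$$(y-\bar e)^2\le\mathcal L(y,e)+3/n. \tag{13}$$

For $g\in\mathcal T_s$, each set $\{g>z_i\}$ is a Boolean function of at most $2s-1$ halfspaces. For each $i$, weight the examples by $|y-z_i|$ and label them by whether $y>z_i$. Test whether the mean weight is at least $2/n$. If the test rejects, use any classifier $h_i$. Otherwise the weighted design is at most $n\Lambda\mu$, and we obtain $h_i$ from Theorem 1 with accuracy $1/n$ and failure probability $\zeta/n$.

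Regard the $h_i$ as $\{0,1\}$-valued, and put $h=\frac1n\sum_ih_i$. Apply (13), sum the guarantees, and then apply (12). For every $g\in\mathcal T_s$, this gives
$$\mathbb E(y-h(x))^2\le(1+\delta)\,\mathbb E(y-g(x))^2+O(1/n).$$
Taking $n$ to be a large constant times $1/\varepsilon$ completes the proof. ∎

## 7 Conclusion

Oblique trees of bounded size can be learned in polynomial time, with error arbitrarily close to optimal in ratio, under every design of bounded density on the Boolean or continuous cube. Logarithmically many concatenated projections carry enough information about the unknown splits, and exhaustive search in their span is affordable.

The result is theoretical. Its exponents are large, and the compactness argument in Lemma 1 leaves them implicit. The output is an ensemble of trees. It remains open whether a single tree of the original size can be returned, and whether the term $\delta\sigma^2$ can be removed under independent noise.
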